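# Logarithmic Privacy Loss in Nonconvex Wireless Federated Learning Using Orthogonal Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

FLORAS, due to Wei et al., is an over-the-air computation (AirComp) scheme for federated learning (FL) in which $\gamma$ unused spreading sequences generate Cauchy noise. Its stated differential privacy (DP) level after $T$ rounds is $\tilde O(\sqrt T\,qp/\gamma)$, where $p$ and $q$ are the client and mini-batch sampling ratios. We prove dimension-free item-level and client-level guarantees in which $T$ is replaced by a sum of harmonic numbers, one for each released model. For smooth, possibly nonconvex losses and step sizes proportional to $1/t$, the final model is $(\epsilon,\delta)$-DP with
$$\epsilon=O\Big(\frac{qp}{\gamma}\sqrt{\log(1/\delta)\log(T/\delta)}\Big)$$
once $\gamma\gtrsim\log(T/\delta)$. Logarithmic growth in $T$ persists for arbitrary losses, with a larger prefactor. For convex tasks, a converse matches our Rényi bound within an asymptotic factor of two. When every round is released, our bound corrects the original guarantee, which fails in high dimension, and has the optimal leading constant.

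**Index Terms:** Federated learning; differential privacy; orthogonal sequences; Cauchy noise.

## I. Introduction

Wireless FL trains a model over many communication rounds, and every round touches private data. AirComp makes the rounds inexpensive by letting clients transmit simultaneously. It also leaves noise in the aggregate, which can serve as a DP mechanism.

Wei, Wang, Huang, Shen, Yang and Poor [1] proposed FLORAS to obtain this protection without channel knowledge at the transmitters. Their main result bounds the Rényi privacy loss of one round by $O(\alpha q^2p^2/\gamma^2)$ and adds these losses over $T$ rounds. Under this accounting, a fixed privacy level needs a number of unused sequences, and hence extra bandwidth, of order $\sqrt T$.

An FL task often publishes only its final model or a few checkpoints. Adding the per-round losses then misses a feature of Cauchy noise: among $n$ rounds, one typically has noise about $n$ times the usual size. That round can mask the accumulated influence of the rounds before it. We quantify this effect without changing the transmission scheme or the linear receiver.

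Our contributions are the following.

- **Logarithmic privacy loss.** For any set of released rounds, we prove Rényi and $(\epsilon,\delta)$ guarantees with an effective number of rounds $T_{\rm eff}$ in place of $T$. For the final model, $T_{\rm eff}=O(\log T)$ for smooth nonconvex losses with $1/t$ step sizes, and for smooth convex losses with constant step sizes. The factor $qp$ is retained, and no bounded domain is needed.
- **Arbitrary losses.** With only the norm bound on the updates assumed in [1], the privacy loss still grows logarithmically in $T$ for constant step sizes.
- **Converse results.** We construct convex tasks that attain our Rényi bound within an asymptotic factor of two, and our $(\epsilon,\delta)$ bound within a constant factor. They also show that Theorems 1–3 of [1] cannot hold as stated in all dimensions.

The improvement in $T$ concerns an observer who does not see the unreleased models. Our converse shows that no such improvement exists against an observer who sees every round.

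Section II reviews related work, and Section III gives the model. Section IV studies the noise. Privacy and convergence are analyzed in Sections V and VI. Section VII evaluates the bounds, and Section VIII concludes.

## II. Related Work

### A. AirComp for FL

Channel inversion [2] is the standard AirComp design, and its receiver noise is used for privacy in [3], [4]. Refined privacy accounting for wireless FL is pursued in [5]. The closest work is [1], whose mechanism we analyze.

### B. Differential Privacy for Iterative Learning

Feldman et al. [6] introduced privacy amplification by iteration. For Gaussian noise, the loss of the last iterate saturates on bounded domains [7] and under strong convexity [8]; see also [9]. Without such conditions it can be linear in $T$, as linear losses show.

One-shot Cauchy and stable mechanisms are studied in [10], [11]. For isotropic stable noise of index above one, [12] proves time-uniform, dimension-dependent $(0,\delta)$-DP under dissipativity. The Rényi bounds of [13] carry a factor $\sqrt d\,T$ in the Cauchy case, and become time-uniform under a fractional Poincaré inequality. Our bounds need neither condition and do not depend on $d$.

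Our proof uses four existing ideas:

- shifted auxiliary processes [6], [7], [9];
- conditioning on a subordinator before changing measure [14];
- controlling the posterior probability of participation [15];
- the correspondence between concave majorants and permutation cycles [16], [17].

The new step is to choose the shifts from the concave majorant determined by the realized noise variances, and to combine this choice with sampling without loss in the leading constant.

## III. System Model

### A. FL Model

There are $M$ clients with $D$ records each. In each round, independently of the past, $K$ clients are selected uniformly, and each draws a uniform mini-batch of size $d_{\rm batch}$. As in [1], let
$$p=\frac KM,\qquad q=\frac{d_{\rm batch}}{D+1-d_{\rm batch}}.$$

From its mini-batch and the current model $\mathbf w\in\mathbb R^d$, client $k$ computes an update $\mathbf x_t^k(\mathbf w)$ of norm at most $C$. Let $\Delta$ bound the distance between any two possible updates at the same model. One may always take $\Delta=2C$. The noiseless round is the random map
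$$F_t(\mathbf w)=\mathbf w-\frac{\eta_t}{K}\sum_{k=1}^K\mathbf x_t^k(\mathbf w).$$
The model may first be projected onto a closed convex set $\mathcal W$, in which case the projection $\Pi$ is included in $F_t$.

The initial model and the scales $\eta_t>0$ are public. The design in [1] also exchanges data-dependent normalization constants, which its DP analysis does not account for. We use public scales in their place.

### B. Communication Model

The selected clients use $K$ of $N$ orthonormal sequences, leaving $\gamma=N-K\ge1$ unused. The base station estimates a gain for every sequence from one pilot, divides each despread signal by its estimate, and sums the results.

We adopt the high-SNR mechanism on which the DP analysis of [1, Eqs. (3)–(4)] is based. The decoded vector is $\sum_k\mathbf x_t^k+\mathbf n_t$, so
$$\mathbf w_t=F_t(\mathbf w_{t-1})-\frac{\eta_t}{K}\mathbf n_t,\qquad \mathbf n_t=\sum_{k=K+1}^N\frac{\mathbf g_{t,k}}{Z_{t,k}}.\tag{1}$$
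Here $\mathbf g_{t,k}\sim\mathcal N(0,\mathbf I_d)$ and $Z_{t,k}\sim\mathcal N(0,1)$ are the normalized data and pilot noises. They are all independent.

The observer sees $\mathbf w_{t_1},\dots,\mathbf w_{t_m}$ for fixed rounds $0=t_0<t_1<\dots<t_m=T$. We call the rounds $t_{i-1}<t\le t_i$ *segment* $i$. The case $m=T$ is the setting of [1]. As in [1], the receiver follows the protocol and the sampling is hidden from the observer.

## IV. Preliminary Analysis of FLORAS

Let $Z\sim\mathcal N(0,1)$, and let $\tau(s)$ be the first time a standard Brownian motion reaches level $s$. The process $\tau$ is strictly increasing, has stationary independent increments, and satisfies $\tau(s)\overset d=s^2/Z^2$.

**Lemma 1.** *We have $\mathbf n_t=\sqrt{V_t}\,\mathbf g_t$, where the variables $\mathbf g_t\sim\mathcal N(0,\mathbf I_d)$ and $V_t\overset d=\gamma^2/Z^2$ are all independent.*

*Proof.* Given the pilot noise, $\mathbf n_t\sim\mathcal N(0,V_t\mathbf I_d)$ with $V_t=\sum_kZ_{t,k}^{-2}\overset d=\tau(\gamma)$. ∎

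**Remark 1 (Dependence across coordinates).** The noise is rotation invariant, but its coordinates share the scale $V_t$. The proof in [1, Appendix A] uses both a rotation and additivity over independent coordinates. The second step is unavailable when $d>1$.

**Assumption 1.** For each round $t$ that is not the first of its segment, every possible $F_t$ is $\lambda_t$-Lipschitz, where $\lambda_t>0$.

The assumption is void when $m=T$. For $t$ in segment $i$, define
$$c_t=\frac{\eta_t}{\eta_{t_i}}\prod_{j=t+1}^{t_i}\lambda_j,\qquad S_t=\sum_{j=t}^{t_i}c_j,\qquad n_i=\lfloor S_{t_{i-1}+1}\rfloor.$$
Thus $c_t$ bounds the relative influence of round $t$ on the next released model. With $H_n=\sum_{j=1}^n1/j$, set
$$T_{\rm eff}=\sum_{i=1}^mH_{n_i},\qquad \bar n=\max_in_i,\qquad \varrho=\max_t\frac{S_t}{\lfloor S_t\rfloor}\in[1,2),\qquad \kappa=\frac{\varrho\Delta}{\gamma}.$$
If all $c_t=1$, then $\varrho=1$ and $n_i$ is the length of segment $i$.

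The next lemma assigns to round $t$ an amount $\beta_t$ of influence to mask. Its total cost is that of one round for each cycle of a random permutation.

**Lemma 2.** *The variances in segment $i$ can be constructed jointly with variables $\beta_t\ge0$ and $\chi_i$ such that*
$$\sum_{j=t}^{t_i}\beta_j\ge S_t\ \text{ for all }t\text{ in the segment},\qquad \sum_{t=t_{i-1}+1}^{t_i}\frac{\Delta^2\beta_t^2}{c_t^2V_t}\le\Lambda_i:=\kappa^2\chi_i.\tag{2}$$
*Moreover, for $0\le u<1$ and $x=(1-u)^{-1/2}$,*
$$\mathbb E e^{u\chi_i/2}=\prod_{j=1}^{n_i}\Big(1+\frac{x-1}{j}\Big)\le e^{(x-1)H_{n_i}}.\tag{3}$$

*Proof.* Write $n=n_i$, and read $S_{t_i+1}$ as $0$. The variables
$$V_t=\gamma^2c_t^{-2}\,[\tau(S_t)-\tau(S_{t+1})]$$
are independent and have the law in Lemma 1.

Let $\phi$ be the least concave majorant of the points $(\tau(j),j)$, $0\le j\le n$, continued as the constant $n$. Put
$$\beta_t=\varrho\,[\phi(\tau(S_t))-\phi(\tau(S_{t+1}))],\qquad \chi_i=\int_0^\infty\phi'(s)^2\,ds.$$
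Since $\phi$ is nondecreasing and $\phi(0)=0$,
$$\sum_{j\ge t}\beta_j=\varrho\,\phi(\tau(S_t))\ge\varrho\lfloor S_t\rfloor\ge S_t.$$
Cauchy–Schwarz on each interval $[\tau(S_{t+1}),\tau(S_t)]$ gives the second part of (2).

The linear pieces of $\phi$ partition the $n$ increments $\tau(j)-\tau(j-1)$ into blocks $A$. If $\tau_A$ denotes the sum over $A$, then $\chi_i=\sum_A|A|^2/\tau_A$.

Condition on the unordered increments. All $n!$ orders are equally likely, and almost surely distinct nonempty subsets have distinct averages. An order produces a given partition exactly when:

- the blocks appear one after another, in increasing order of their averages; and
- every proper initial part of a block has a larger average than the block.

Exactly one cyclic rotation of an ordered block has the second property, namely the one starting after the minimum of its centered partial sums. So the partition arises from $\prod_A(|A|-1)!$ orders. This is also the number of permutations whose cycles are these blocks, which is the classical correspondence of [16], [17].

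We may therefore take the blocks to be the cycles of a uniform permutation independent of the increments. Given that permutation, the terms $|A|^2/\tau_A$ are independent copies of $Z^2$. If $J$ is the number of cycles, then
$$\mathbb Ee^{u\chi_i/2}=\mathbb Ex^J=\frac{x(x+1)\cdots(x+n-1)}{n!}.\qquad∎$$

## V. Differential Privacy Analysis

### A. Preliminaries

Let $P$ and $Q$ be the laws of the released models under two neighboring datasets, taken in either order.

**Definition 1.** The task is $(\epsilon,\delta)$-DP if $P(\mathcal A)\le e^\epsilon Q(\mathcal A)+\delta$ for all neighbors and all events $\mathcal A$.

**Definition 2 [18].** For $\alpha>1$, the task is $(\alpha,\epsilon)$-Rényi DP if $\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha\le\epsilon$ for all neighbors.

Item-level neighbors differ by one added record, as in the proof in [1]. Client-level neighbors differ by the replacement or addition of one client.

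### B. Item-level Differential Privacy

An added record is used in a given round with probability $r=qp/(1+q)$.

**Theorem 1.** *Let Assumption 1 hold, and put $\bar\kappa=\kappa\sqrt{H_{\bar n}+3}$. In every dimension, the released models are jointly $(\alpha,\epsilon)$-Rényi DP with*
$$\epsilon=\tfrac12\,\alpha r^2\kappa^2\,T_{\rm eff}\,e^{6\alpha\bar\kappa}\qquad\text{if }\alpha\bar\kappa\le\tfrac12,\tag{4}$$
*and with*
$$\epsilon=\frac{T_{\rm eff}}{\alpha-1}\Big[\big(1-\alpha(\alpha-1)\kappa^2\big)^{-1/2}-1\Big]\qquad\text{if }\alpha(\alpha-1)\kappa^2<1.\tag{5}$$

*Proof.* See Appendix A-B. ∎

Because the order is restricted, converting (4) to $(\epsilon,\delta)$-DP can lose the factor $r$. A direct argument keeps it.

**Theorem 2.** *Let Assumption 1 hold. For $\delta\in(0,1)$, put $T_\delta=T_{\rm eff}+2\log(2/\delta)$. In every dimension, the released models are jointly $(\epsilon',\delta)$-DP with*
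$$\epsilon'=\hat r\kappa\sqrt{2T_\delta\log(2/\delta)}+\hat r^2\kappa^2T_\delta.\tag{6}$$
*One may always take $\hat r=1$. If $\kappa\le1/2$, one may also take $\hat r=r\,(8T\bar n/\delta)^{2\kappa}$.*

*Proof.* See Appendix A-C. ∎

In particular, $\hat r=O(qp)$ when $\gamma\gtrsim C\log(8T\bar n/\delta)$. For $m=T$ we have $T_{\rm eff}=T$, and (4) recovers the rate stated in [1]. For the final model the guarantee is much stronger.

**Corollary 1.** *If only $\mathbf w_T$ is released, then $T_{\rm eff}$ is bounded as follows.*

| Local updates | Step size | Bound on $T_{\rm eff}$ |
|---|---|---|
| Clipped gradients of $L$-smooth, possibly nonconvex losses | nonincreasing | $1+\log(T\eta_1/\eta_T)+L\sum_{t\ge2}\eta_t$ |
| The same | $\eta_1/t$ | $1+(2+L\eta_1)\log T$ |
| Bounded gradients of convex $L$-smooth losses | $\eta\le2/L$ | $H_T$, with $\varrho=1$ |
| Gradients, bounded on $\mathcal W$, of $\mu$-strongly convex $L$-smooth losses | $\eta<1/L$ | $1+\log(1/(\eta\mu))$ |

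*Proof.* Clipping is nonexpansive, so the first two rows allow $\lambda_t=1+L\eta_t$. This gives $S_1\le T(\eta_1/\eta_T)\exp(L\sum_{t\ge2}\eta_t)$. The last two rows allow $\lambda_t=1$ and $\lambda_t=1-\eta\mu$, which give $S_1=T$ and $S_1\le1/(\eta\mu)$. Now use $H_n\le1+\log n$. ∎

### C. Client-level Differential Privacy and Arbitrary Losses

**Theorem 3.**

*(a) Theorems 1 and 2 hold at the client level with $r=p$.*

*(b) Without Assumption 1, they hold at both levels when evaluated with $\lambda_t=1$, $r=1$, and $\Delta$ replaced by $2KC$.*

*Proof.* See Appendix A-D. ∎

For a constant step size, part (b) gives the final model the guarantee (6) with $T_{\rm eff}=H_T$ and $\hat r\kappa=2KC/\gamma$. The updates may be arbitrary bounded measurable functions. The bound for $m=T$ also applies by post-processing, so one can use the smaller of the two.

### D. Converse Results

Fix $p$, $q$, $\gamma$, the released rounds, and $0<\Delta<C$. Call a task *convex* if:

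- its updates are gradients of fixed smooth convex losses and obey the bounds $C$ and $\Delta$; and
- its step size is constant and every $F_t$ is nonexpansive.

The dimension, the step size and $K$ are unrestricted. For these tasks $\kappa=\Delta/\gamma$ and $n_i=t_i-t_{i-1}$. Define
$$T_{\rm low}=\sum_{i=1}^m\sum_{j=1}^{n_i}\frac1{2j-1}\ \ge\ \frac{T_{\rm eff}}2.$$

**Theorem 4.** *Take $r=qp/(1+q)$ at the item level and $r=p$ at the client level.*

*(a) If all convex tasks are $(\alpha,\epsilon)$-Rényi DP, then*
$$\epsilon\ge\tfrac12\,\alpha r^2\kappa^2T_{\rm low}.$$
*For $T=1$ and $\alpha(\alpha-1)\kappa^2\ge1$, no finite $\epsilon$ is possible.*

*(b) Let $\ell_0=\log(1/\delta)\ge16$ and $\kappa^2(T_{\rm eff}+\ell_0)\le3\ell_0$. If all convex tasks are $(\epsilon',\delta)$-DP, then*
$$e^{\epsilon'}\ge1+\tfrac17\,r\kappa\sqrt{\ell_0(T_{\rm eff}+\ell_0)}-\sqrt\delta.$$

*Proof.* See Appendix B. ∎

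Thus (4) is optimal for convex tasks within a factor $2e^{6\alpha\bar\kappa}$. For $m=T$ we have $T_{\rm low}=T_{\rm eff}$, so its leading constant is exact. For the final model, part (b) matches (6) up to a constant when $\kappa\log(T/\delta)\le1$ and $\delta\le\min\{e^{-16},r^2\kappa^2\}$. We do not claim optimality for the other rows of Corollary 1, or for the factor $K$ in Theorem 3(b).

**Remark 2 (The original guarantees).** Theorems 1 and 3 of [1] assert a finite, dimension-free Rényi bound at every order, which part (a) rules out. Next take $T=1$, $\gamma=\lceil\ell_0\rceil$ and $\delta\to0$. The value of $\epsilon'$ in [1, Theorem 2] tends to zero, while part (b) keeps it bounded away from zero. A restriction on $\alpha$ and the term $\log(2/\delta)$ in $T_\delta$ are therefore necessary.

## VI. Convergence Analysis

The convergence analysis in [1] truncates the decoded aggregate. When $m=T$, truncation is post-processing and our guarantees are unaffected. When $m<T$, our guarantees are for the untruncated update (1). A standard argument shows that this update remains accurate when $K$ is large.

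**Theorem 5.** *Let the global loss $f$ be $\mu$-strongly convex on $\mathcal W$, with minimizer $\mathbf w^*$. Suppose the average local update is an unbiased estimate of $\nabla f$, and let $\eta_t=1/(\mu(t+t_\star))$ with $t_\star\ge0$. With probability at least $1-\delta_0$,*
$$\|\Pi\mathbf w_T-\mathbf w^*\|^2\le\frac{2C^2(T+t_\star^2)}{\mu^2T^2\delta_0}+\frac{11\,d\gamma^2}{\mu^2K^2\delta_0^2}.$$

*Proof.* See Appendix C. ∎

The second term is an error floor independent of $T$. If the mini-batch losses are $\mu$-strongly convex and $L$-smooth, and $t_\star\ge L/\mu$, then $\lambda_t=1-\mu\eta_t$ gives $c_t=1$. The final model of this schedule therefore has $T_{\rm eff}=H_T$.

## VII. Numerical Evaluation

The table evaluates the client-level formulas for a convex task with $C=1$, $\Delta=2$, $\gamma=100$, $p=1$ and $\delta=10^{-5}$.

| Bound on the final model's $\epsilon'$ | $T=10^2$ | $T=10^4$ | $T=10^6$ |
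|---|---|---|---|
| Composition formula of [1, Theorem 3] | 0.98 | 11.6 | 296 |
| Equation (6) with $\hat r=1$ | 0.55 | 0.60 | 0.64 |

## VIII. Conclusion

Unreleased rounds of FLORAS cost far less privacy than composition suggests. In a convex task, $n$ rounds followed by one release cost about $H_n$ released rounds, and this is tight within a factor of two. Logarithmic growth extends to smooth nonconvex losses with $1/t$ step sizes and, with a larger prefactor, to arbitrary bounded updates. Closing the factor of two and treating finite SNR remain open.

## Appendix A: Proofs of Theorems 1, 2, and 3

### A. Lemmas

Fix an ordered pair of neighbors $\mathcal D,\mathcal D'$. Let $B=(B_1,\dots,B_T)$ have independent Bernoulli$(r)$ entries.

**Lemma 3.** *There are triples $(F_t^0,F_t^1,F_t^2)$ of possible round maps, independent across rounds and of $B$, whose members share $K-1$ summands. The map $F_t^{B_t}$ has the law of $F_t$ under $\mathcal D$, and $F_t^{2B_t}$ has its law under $\mathcal D'$.*

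*Proof.* Let $k$ be the affected client. Draw $K-1$ of the other clients uniformly, together with their mini-batches. Give the last slot to $k$ with its selection probability, and otherwise to a uniform remaining client.

The two conditional laws of the last client and its mini-batch are within total variation $r$. For an added record the distance is $p\,d_{\rm batch}/(D+1)=qp/(1+q)$. At the client level it is at most $p$.

Write the two laws as mixtures with a common component of weight $1-r$. Fill the last slot from the common component for $F_t^0$, and from the two remaining components for $F_t^1$ and $F_t^2$. ∎

Apply Lemma 2 independently in each segment. Let $\mathcal G$ consist of the resulting variables and the triples. It has the same law in both experiments, so by data processing we may reveal it to the observer.

**Lemma 4.** *Given $\mathcal G$, each pattern $b\in\{0,1,2\}^T$ has a nonanticipating drift $\xi^b$ on paths $X\in C([0,T],\mathbb R^d)$ with the following properties.*

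1. *There is one function of $X$, the same for all $b$, that has the law of the released models of the run using $F_t^{b_t}$ whenever $X-\int\xi^b\,ds$ is a standard Brownian motion.*
2. *We have $\xi^{\mathbf 0}=0$. Within a segment, $\xi^b$ depends on $b$ only through that segment's entries.*
3. *There are $\mathcal G$-measurable $\pi_{sj}\ge0$, indexed by times $s$ and rounds $j$ of the same segment, such that with $\bar\pi_s=\sum_j\pi_{sj}$,*
$$\|\xi_s^b-\xi_s^{b'}\|\le\sum_j\pi_{sj}\mathbf 1\{b_j\ne b'_j\},\qquad\int_{t_{i-1}}^{t_i}\bar\pi_s^2\,ds\le\Lambda_i.\tag{7}$$

*Proof.* Starting from $\theta_0=1$ and $G_0=0$, define
$$G_t=(1-\theta_{t-1})G_{t-1}+c_t,\qquad\theta_t=\min\{1,\beta_t/G_t\}.$$
Then $(1-\theta_t)G_t=(G_t-\beta_t)_+$. If $\theta_{t_{i-1}}=1$, unrolling this recursion and using (2) gives
$$(1-\theta_{t_i})G_{t_i}=\max_{t_{i-1}<t\le t_i}\Big(\sum_{j=t}^{t_i}(c_j-\beta_j)\Big)_+=0.$$
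By induction, $\theta_{t_i}=1$ for all $i$. Within a segment, $G_t=\sum_{j\le t}G_{tj}$, where $G_{tj}=c_j\prod_{l=j}^{t-1}(1-\theta_l)$.

Let $\sigma_t=\eta_t\sqrt{V_t}/K$, $\bar{\mathbf w}_0=\mathbf w_0$ and $\mathbf z_0^b=0$. Define
$$\begin{aligned}
\bar{\mathbf w}_t&=F_t^0(\bar{\mathbf w}_{t-1})+\sigma_t(X_t-X_{t-1}),\\
\mathbf z_t^b&=F_t^{b_t}\big(\bar{\mathbf w}_{t-1}+(1-\theta_{t-1})\mathbf z_{t-1}^b\big)-F_t^0(\bar{\mathbf w}_{t-1}),\\
\xi_s^b&=\theta_t\mathbf z_t^b/\sigma_t\qquad(t-1<s\le t).
\end{aligned}$$
The process $\mathbf w_t^b=\bar{\mathbf w}_t+(1-\theta_t)\mathbf z_t^b$ satisfies
$$\mathbf w_t^b=F_t^{b_t}(\mathbf w_{t-1}^b)+\sigma_t(X_t-X_{t-1}-\xi_t^b).$$
It is therefore the required run, and it equals $\bar{\mathbf w}_t$ at every release. This proves properties 1 and 2.

By Assumption 1 and Lemma 3,
$$\|\mathbf z_t^b-\mathbf z_t^{b'}\|\le\lambda_t(1-\theta_{t-1})\|\mathbf z_{t-1}^b-\mathbf z_{t-1}^{b'}\|+\frac{\eta_t\Delta}K\mathbf 1\{b_t\ne b'_t\},\tag{8}$$
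where the first term is absent at the start of a segment. Within a segment, $\lambda_t\eta_{t-1}/c_{t-1}=\eta_t/c_t$. Induction now gives
$$\|\mathbf z_t^b-\mathbf z_t^{b'}\|\le\frac{\eta_t\Delta}{Kc_t}\sum_{j\le t}G_{tj}\mathbf 1\{b_j\ne b'_j\}.$$
For $s\in(t-1,t]$, take $\pi_{sj}=\Delta\theta_tG_{tj}/(c_t\sqrt{V_t})$ if $j\le t$, and zero otherwise. Since $\theta_tG_t\le\beta_t$, (2) yields (7). ∎

The construction also allows $F_t$ to depend on earlier released models, because these agree for all $b$. This covers truncation when $m=T$.

From now on, $P$ and $Q$ denote the laws of $(\mathcal G,X)$ for the random patterns $B$ and $2B$. The symbol $\mathbb E_B$ averages over the Bernoulli prior with $(\mathcal G,X)$ held fixed. For $s$ in segment $i$, put
$$\mathcal L_s^b=\exp\Big(\int_{t_{i-1}}^s\xi^b\cdot dX-\frac12\int_{t_{i-1}}^s\|\xi^b\|^2\Big).$$
For $b\in\{0,1\}^T$, define the posterior weights
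$$\rho_s^b=\frac{\mathcal L_s^b}{\mathbb E_B\mathcal L_s^B},\qquad\tilde\rho_s^b=\frac{\mathcal L_s^{2b}}{\mathbb E_B\mathcal L_s^{2B}}.$$

By property 2 and independence of the $B_t$, the conditional densities of $P$ and $Q$ with respect to Wiener measure factor over segments. By Girsanov's theorem, $X$ has drift $\bar\xi=\mathbb E_B[\rho^B\xi^B]$ under $P$ and $\tilde\xi=\mathbb E_B[\tilde\rho^B\xi^{2B}]$ under $Q$. All drifts are bounded given $\mathcal G$, so all stochastic exponentials below are martingales.

Let $v=\bar\xi-\tilde\xi$. For $\alpha\ge1$, let $P_\alpha$ be the law with drift $\tilde\xi+\alpha v$, so that $P_1=P$. Then
$$\Big(\frac{dP}{dQ}\Big)^\alpha=\frac{dP_\alpha}{dQ}\exp\Big(\frac{\alpha(\alpha-1)}2\int_0^T\|v_s\|^2ds\Big).\tag{9}$$
The same identity holds for the density factors over any time interval.

**Lemma 5.** *We have $\|v_s\|\le\bar\pi_s$ and*
$$\|v_s\|\le r\sum_j\pi_{sj}\,\mathbb E_B\big[\max\{\rho_s^B,\tilde\rho_s^B\}\,\big|\,B_j=1\big].\tag{10}$$
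*For $\alpha,\nu\ge1$ and each $b$, the process*
$$\big[(\rho_s^b)^\nu+(\tilde\rho_s^b)^\nu\big]\exp\Big(-\nu\big(\alpha+\tfrac{\nu-1}2\big)\int_{t_{i-1}}^s\bar\pi^2\Big)\tag{11}$$
*is a $P_\alpha$-supermartingale on segment $i$, starting at $2$.*

*Proof.* Both $\bar\xi_s$ and $\tilde\xi_s$ lie in the convex hull of the $\xi_s^b$, which has diameter at most $\bar\pi_s$. This gives the first claim.

By (7), the points $0$, $\xi_s^b$ and $\xi_s^{2b}$ are within $\sum_j\pi_{sj}b_j$ of one another. If $\rho\ge\tilde\rho$, write
$$\rho\,\xi^b-\tilde\rho\,\xi^{2b}=\tilde\rho(\xi^b-\xi^{2b})+(\rho-\tilde\rho)\xi^b,$$
and argue symmetrically otherwise. The norm is at most $\max\{\rho,\tilde\rho\}\sum_j\pi_{sj}b_j$. Averaging proves (10).

Let $X'$ be the Brownian part of $X$ under $P_\alpha$. Itô's formula gives
$$d\rho^b=\rho^b(\xi^b-\bar\xi)\cdot\big(dX'+(\alpha-1)v\,ds\big),\qquad d\tilde\rho^b=\tilde\rho^b(\xi^{2b}-\tilde\xi)\cdot\big(dX'+\alpha v\,ds\big).$$
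The vectors $\xi^b-\bar\xi$, $\xi^{2b}-\tilde\xi$ and $v$ have norm at most $\bar\pi_s$. Hence each $\nu$th power has relative drift at most $[\nu\alpha+\nu(\nu-1)/2]\bar\pi_s^2$. So (11) is a nonnegative local supermartingale, and thus a supermartingale. ∎

### B. Proof of Theorem 1

Since $\int\|v\|^2\le\sum_i\Lambda_i$, (5) follows from (9), (3) and independence of the segments.

For (4), let $\nu=1/\bar\kappa\ge2$. Condition on $\mathcal G$ and on the path up to $t_{i-1}$. By (11), each $\max\{\rho_s^b,\tilde\rho_s^b\}$ has $L^\nu(P_\alpha)$ norm at most $2^{1/\nu}e^{(\alpha+(\nu-1)/2)\Lambda_i}$. Minkowski's inequality in (10) gives
$$\mathbb E_{P_\alpha}\|v_s\|^2\le r^2\bar\pi_s^2\,4^{1/\nu}e^{(2\alpha+\nu-1)\Lambda_i}.$$

Let $R_s$ be this segment's factor of $dP/dQ$ up to time $s$. It satisfies $dR=R\,v\cdot(dX-\tilde\xi\,ds)$. Itô's formula and (9) yield
$$\begin{aligned}
\mathbb E_QR_{t_i}^\alpha&=1+\frac{\alpha(\alpha-1)}2\int_{t_{i-1}}^{t_i}\mathbb E_Q\big[R_s^\alpha\|v_s\|^2\big]ds\\
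&\le1+\frac{\alpha(\alpha-1)}2\,r^2\,4^{1/\nu}\Lambda_i\,e^{(2\alpha^2+\nu)\Lambda_i},
\end{aligned}$$
where we used $\alpha(\alpha-1)/2+2\alpha\le2\alpha^2$. This bound depends only on $\Lambda_i$. We may therefore multiply the bounds over segments and average each factor separately.

Put $u=(4\alpha^2+2\nu)\kappa^2$. Then
$$u(H_{\bar n}+3)=4\alpha^2\bar\kappa^2+2\bar\kappa\le4\alpha\bar\kappa\le2.$$
Hence $u\le1/2$, and $x=(1-u)^{-1/2}\le1+u$. Differentiating the identity in (3) gives
$$\mathbb E\big[\chi_ie^{u\chi_i/2}\big]\le x^3H_{n_i}e^{(x-1)H_{n_i}}\le H_{n_i}e^{u(H_{n_i}+3)}\le H_{n_i}e^{4\alpha\bar\kappa}.$$
Finally, $4^{1/\nu}\le e^{2\alpha\bar\kappa}$. Therefore
$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^\alpha\le\prod_i\Big(1+\frac{\alpha(\alpha-1)}2r^2\kappa^2H_{n_i}e^{6\alpha\bar\kappa}\Big),$$
which implies (4). ∎

### C. Proof of Theorem 2

Let $\mathcal E$ be the event that $\|v_s\|\le\hat r\bar\pi_s$ for all $s$. We first show that $P(\mathcal E^c)\le\delta/2$. For $\hat r=1$, this follows from Lemma 5.

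Otherwise, let $\nu=1/(2\kappa)\ge1$. Fix a round $j$ in segment $i$, and average (11), with $\alpha=1$, over the prior conditioned on $B_j=1$. Jensen's inequality and the maximal inequality for nonnegative supermartingales give
$$P\Big(\sup_s\mathbb E_B\big[\max\{\rho_s^B,\tilde\rho_s^B\}\mid B_j=1\big]>\frac{\hat r}r\Big)\le2\Big(\frac r{\hat r}\Big)^\nu\,\mathbb Ee^{\nu^2\Lambda_i}.$$
Here $(r/\hat r)^\nu=\delta/(8T\bar n)$. By (3), $\mathbb Ee^{\nu^2\Lambda_i}=\mathbb Ee^{\chi_i/4}\le n_i+1\le2\bar n$. A union bound over the $T$ rounds, together with (10), proves the claim.

Write $\ell=\log(2/\delta)$ and $\epsilon_0=\hat r\kappa$. Choose $\alpha>1$ so that
$$u:=\alpha(\alpha-1)\epsilon_0^2=1-(1+\ell/T_{\rm eff})^{-2}.$$
By Markov's inequality, (9) and (3),
$$P\Big(\log\frac{dP}{dQ}>\epsilon',\ \mathcal E\Big)\le e^{-(\alpha-1)\epsilon'}\,\mathbb Ee^{u\sum_i\chi_i/2}\le e^{\ell-(\alpha-1)\epsilon'}.$$
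This is at most $\delta/2$ if $\epsilon'\ge2\ell/(\alpha-1)$. Since $\alpha-1\le\sqrt u/\epsilon_0$, we have
$$\frac1{\alpha-1}=\frac{\alpha\epsilon_0^2}u\le\frac{\epsilon_0}{\sqrt u}+\frac{\epsilon_0^2}u,\qquad\frac{2\ell}u=\frac{2(\ell+T_{\rm eff})^2}{\ell+2T_{\rm eff}}\le T_\delta.$$
Thus (6) suffices. We conclude that $P(\log(dP/dQ)>\epsilon')\le\delta$, which implies $(\epsilon',\delta)$-DP. ∎

### D. Proof of Theorem 3

The neighboring relation enters only through Lemma 3, which covers both levels. This proves (a).

For (b), take $r=1$, so that only the constant patterns $\mathbf 0,\mathbf 1,\mathbf 2$ are used. Any two round maps satisfy
$$\|F_t(\mathbf w)-F'_t(\mathbf w')\|\le\|\mathbf w-\mathbf w'\|+2\eta_tC.$$
Distinct constant patterns differ in every round. Hence (8) holds for them with $\lambda_t=1$ and with $2KC$ in place of $\Delta$. Assumption 1 was used only in (8). ∎

## Appendix B: Proof of Theorem 4

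Both privacy notions pass to weak limits of the pair of output laws. Rényi divergence is jointly lower semicontinuous under weak convergence [19, Theorem 19]. Definition 1 is equivalent to $\mathbb E_Ph\le e^\epsilon\mathbb E_Qh+\delta$ for all continuous $h$ with values in $[0,1]$. It therefore suffices to prove the bounds for a weak limit of post-processed convex tasks.

### A. A Linear System

Split the model into blocks $\mathbf w^{(1)},\dots,\mathbf w^{(T)}\in\mathbb R^{d_0}$, and let $\mathbf e_t$ be the first unit vector of block $t$. For $t$ in segment $i$, put $j_t=t_i-t+1$. Define $\omega_t\ge0$ and unit vectors $\mathbf u_t$ by
$$\sum_{l=t_{i-1}+1}^t\omega_l^2=\frac1{(2j_t-1)^2},\qquad\mathbf u_t=(2j_t-1)\sum_{l=t_{i-1}+1}^t\omega_l\mathbf e_l.$$
Start at zero. In round $t$, reset block $t$ to zero and then add $B_t\Delta\mathbf u_t-\mathbf n_t$. Under $P$ the $B_t$ are independent Bernoulli$(r)$, and under $Q$ they vanish.

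Read block $t$ at the release $t_i$. Given $(V,B)$, the blocks read in this way are independent Gaussian vectors with covariances $W_t\mathbf I$, where $W_t=\sum_{l=t}^{t_i}V_l$. Only their first coordinates can have nonzero mean.

As $d_0\to\infty$, the mean square of the other coordinates converges to $W_t$. In the limit, the observer knows $W=(W_t)$ and the standardized first coordinates
$$\mathbf y\sim\mathcal N(\mathbf m(B),\mathbf I_T),\qquad m_t(B)=\frac{\Delta\omega_t}{\sqrt{W_t}}\sum_{l=t}^{t_i}(2j_l-1)B_l.$$

Let $\zeta=\|\mathbf m(\mathbf 1)\|$. Since $\sum_{l=t}^{t_i}(2j_l-1)=j_t^2$,
$$\zeta^2=\kappa^2\sum_t\omega_t^2j_t^2Z_t^2,\qquad Z_t^2:=\gamma^2j_t^2/W_t\overset d=Z^2.$$
Exchanging the order of summation gives $\sum_t\omega_t^2j_t^2=\sum_l(2j_l-1)^{-1}=T_{\rm low}$. Together with Minkowski's inequality and $\omega_T^2\ge8/9$, this yields
$$\mathbb E\zeta^2=\kappa^2T_{\rm low},\qquad\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2,\qquad\zeta^2\ge\tfrac89\kappa^2Z_T^2.\tag{12}$$

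### B. Realization by Fixed Convex Losses

We add a coordinate $s$, initially zero, that acts as a clock. Take $A,\upsilon>0$ and $0<\iota<\Delta/T$. Put $\Delta'=\Delta-\iota T$ and $h_t(s)=\iota(ts-\upsilon t^2/2)$. Define the convex Lipschitz functions
$$g_0(\mathbf w,s)=\max_t\big\{A\|\mathbf w^{(t)}\|+h_t(s)-\upsilon s\big\},\qquad g_1(\mathbf w,s)=\max_t\big\{-\Delta'\langle\mathbf u_t,\mathbf w\rangle+h_t(s+\upsilon)\big\}.$$
Let $\hat g_0,\hat g_1$ be their Moreau envelopes with parameter one. These are convex and $1$-smooth, and $\nabla\hat g_j=\mathrm{Id}-\mathrm{prox}_{g_j}$. They inherit the Lipschitz bounds, so $\|\nabla\hat g_1\|\le\Delta$.

Give every ordinary record the loss $\hat g_0/K$. At the item level, give the added record the loss $\hat g_0/K+d_{\rm batch}\,\hat g_1$. At the client level, give each record of the replacement client the loss $\hat g_0/K+\hat g_1$.

Take $\eta=K$, with $K$ large enough that $\|\nabla\hat g_0\|\le K(C-\Delta)$, and take $M=K/p$. The round map is $\mathrm{Id}-\nabla(\hat g_0+B_t\hat g_1)$. It is a unit gradient step on a convex $2$-smooth function, so it is nonexpansive. The task is therefore convex.

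Consider the event $T\Delta+\sum_t\|\mathbf n_t\|\le A$. We claim that on this event, for all sufficiently large $\upsilon$, the vector $\mathbf w_t$ follows the linear system with $\Delta'$ in place of $\Delta$, and $s_t=\upsilon t+O(1)$. The $O(1)$ terms depend only on $A$, $T$ and $\Delta$.

Assume the claim up to round $t-1$. Then $\|\mathbf w_{t-1}\|\le A$, and the proximal maps of the $t$th pieces act as follows:

- for $g_0$, block $t$ is reset and $\upsilon-\iota t$ is added to $s$;
- for $g_1$, the vector $(\Delta'\mathbf u_t,-\iota t)$ is added.

At both proximal points the argument of $h_t$ is $\upsilon t+O(1)$. For $l\ne t$,
$$h_t(\upsilon t)-h_l(\upsilon t)=\iota\upsilon(t-l)^2/2\ge\iota\upsilon/2.$$
So for large $\upsilon$, the $t$th piece attains the maximum at its own proximal point. That point is then also the proximal point of the maximum, which completes the induction.

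Letting $A\to\infty$, with $\upsilon$ and $K$ chosen accordingly, and then $\iota\to0$, gives the linear system as a weak limit.

### C. The Two Lower Bounds

**Part (a).** Condition on $W$, and put $h=(\alpha-1)r\langle\mathbf m(\mathbf 1),\mathbf y\rangle$. Since $\mathbb E_B\mathbf m(B)=r\,\mathbf m(\mathbf 1)$, Jensen's inequality gives
$$\log\mathbb E_Pe^h\ge\tfrac12(\alpha^2-1)r^2\zeta^2.$$
Hölder's inequality gives
$$\log\mathbb E_Pe^h\le\tfrac1\alpha\log\mathbb E_Q(dP/dQ)^\alpha+\tfrac12\alpha(\alpha-1)r^2\zeta^2.$$
Hence $\mathbb E_Q[(dP/dQ)^\alpha\mid W]\ge\exp(\alpha(\alpha-1)r^2\zeta^2/2)$. Averaging over $W$ with Jensen's inequality and (12) proves the first claim.

For $T=1$, keeping only the component $B_1=1$ gives
$$\mathbb E_Q(dP/dQ)^\alpha\ge r^\alpha\,\mathbb Ee^{\alpha(\alpha-1)\kappa^2Z^2/2}.$$
This is infinite when $\alpha(\alpha-1)\kappa^2\ge1$.

**Part (b).** Let $\bar\Phi$ be the standard normal tail. Put $a=\sqrt{\ell_0}/2\ge2$ and $\zeta_0^2=\kappa^2(T_{\rm eff}+\ell_0)/12$. Then
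$$\zeta_0\le a,\qquad\zeta_0^2\le\tfrac12\kappa^2\max\{T_{\rm low},a^2\}.$$
We have $\mathbb P(\zeta\ge\zeta_0)\ge\bar\Phi(a)$. Indeed, if $T_{\rm low}\ge a^2$, then (12) and the Paley–Zygmund inequality give probability at least $1/12>\bar\Phi(2)$. Otherwise the event $|Z_T|\ge a$ suffices.

On $\{\zeta\ge\zeta_0\}$, form the statistic $\zeta_0\zeta^{-2}\langle\mathbf m(\mathbf 1),\mathbf y\rangle$ and add independent $\mathcal N(0,1-\zeta_0^2/\zeta^2)$ noise. The result is $\mathcal N(0,1)$ under $Q$. Under $P$ it is $\mathcal N(\zeta_0U,1)$, where $U\in[0,1]$ and $\mathbb E[U\mid W]=r$.

Let $\mathcal A$ be the event that $\zeta\ge\zeta_0$ and the result exceeds $a$. For $0\le x\le a$, convexity and the Mills ratio bound give $\bar\Phi(a-x)\ge(1+ax)\bar\Phi(a)$. Thus
$$P(\mathcal A)\ge(1+ar\zeta_0)\,Q(\mathcal A).$$
Since $\bar\Phi(a)\ge e^{-a^2}$ for $a\ge2$, we also have $Q(\mathcal A)\ge\bar\Phi(a)^2\ge\sqrt\delta$. Definition 1 now gives $e^{\epsilon'}\ge1+ar\zeta_0-\sqrt\delta$. The claim follows because $\sqrt{48}<7$. ∎

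## Appendix C: Proof of Theorem 5

Let $e_t=\mathbb E[\|\Pi\mathbf w_t-\mathbf w^*\|^2\mid V_1,\dots,V_T]$. On $\mathcal W$ we have $\langle\nabla f(\mathbf w),\mathbf w-\mathbf w^*\rangle\ge\mu\|\mathbf w-\mathbf w^*\|^2$. This gives $e_0\le C^2/\mu^2$ and
$$e_t\le(1-\mu\eta_t)^2e_{t-1}+\eta_t^2\big(C^2+dV_t/K^2\big).$$
Multiply by $(t+t_\star)^2$ and telescope. Writing $\sum_tV_t=\gamma^2T^2/Z^2$, we obtain
$$e_T\le A_1+\frac{A_2}{Z^2},\qquad A_1=\frac{C^2(T+t_\star^2)}{\mu^2T^2},\qquad A_2=\frac{d\gamma^2}{\mu^2K^2}.$$
Markov's inequality given $V$, and the bound $1/\sqrt{2\pi}$ on the normal density, yield
$$\mathbb P\big(\|\Pi\mathbf w_T-\mathbf w^*\|^2>x\big)\le\frac{A_1}x+\mathbb E\min\Big\{1,\frac{A_2}{xZ^2}\Big\}\le\frac{A_1}x+\sqrt{\frac{8A_2}{\pi x}}.$$
Take $x=2A_1/\delta_0+11A_2/\delta_0^2$. ∎

## References

[1] X. Wei, T. Wang, R. Huang, C. Shen, J. Yang, and H. V. Poor, "Differentially private wireless federated learning using orthogonal sequences," arXiv:2306.08280, 2023.

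[2] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

[3] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," *IEEE ISIT*, 2020.

[4] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, 2021.

[5] Y. Chen, H. Liang, and X. Tu, "When differential privacy meets wireless federated learning: An improved analysis for privacy and convergence," arXiv:2603.19040, 2026.

[6] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, "Privacy amplification by iteration," *IEEE FOCS*, 2018.

[7] J. M. Altschuler and K. Talwar, "Privacy of noisy stochastic gradient descent: More iterations without more privacy loss," *NeurIPS*, 2022.

[8] R. Chourasia, J. Ye, and R. Shokri, "Differential privacy dynamics of Langevin diffusion and noisy gradient descent," *NeurIPS*, 2021.

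[9] J. Bok, W. Su, and J. M. Altschuler, "Shifted interpolation for differential privacy," arXiv:2403.00278, 2024.

[10] C. Pierquin, A. Bellet, M. Tommasi, and M. Boussard, "Rényi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration," arXiv:2312.13985, 2023.

[11] C. C. Zawacki and E. H. Abed, "Heavy-tailed privacy: The symmetric alpha-stable privacy mechanism," arXiv:2504.18411, 2025.

[12] U. Şimşekli, M. Gürbüzbalaban, S. Yıldırım, and L. Zhu, "Privacy of SGD under Gaussian or heavy-tailed noise: Guarantees without gradient clipping," arXiv:2403.02051, 2024.

[13] B. Dupuis, M. Gürbüzbalaban, U. Şimşekli, J. Wang, S. Yıldırım, and L. Zhu, "Rényi differential privacy for heavy-tailed SDEs via fractional Poincaré inequalities," arXiv:2511.15634, 2025.

[14] F.-Y. Wang and J. Wang, "Harnack inequalities for stochastic equations driven by Lévy noise," *J. Math. Anal. Appl.*, 2014.

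[15] C. A. Choquette-Choo, A. Ganesh, T. Steinke, and A. Thakurta, "Privacy amplification for matrix mechanisms," arXiv:2310.15526, 2023.

[16] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. Amer. Math. Soc.*, 1956.

[17] J. Abramson and J. Pitman, "Concave majorants of random walks and related Poisson processes," *Combin. Probab. Comput.*, 2011.

[18] I. Mironov, "Rényi differential privacy," *IEEE CSF*, 2017.

[19] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, 2014.
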